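# A short proof of batch-size separation for single-neuron autoencoders on orthogonal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Frei, Ha and Yu proved that the batch-size decides what a single-neuron ReLU autoencoder learns from orthonormal data. Full-batch gradient descent converges to a normalized projection of its initialization, while cyclic SGD on two datapoints converges to a single datapoint. We give a short, self-contained proof of both theorems. An exact recursion for the squared norm controls the two algorithms at once, and the main step for cyclic SGD reduces to the identity $(1-\delta/2)^2-(1-\delta)=\delta^2/4$. No computer algebra or compactness argument is needed. The proof also gives geometric convergence, a wider range of step-sizes for full-batch descent, and a version of the cyclic theorem in every dimension.

## 1. Introduction and Related Work

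Small and large batches can lead a neural network to different solutions [3], but there are few non-convex models in which this can be proved. Ghosh, Frei, Ha and Yu [1] found one: a weight-tied ReLU autoencoder with one neuron, trained on orthonormal inputs. Their main result has two halves. Full-batch gradient descent (GD) converges to a mixture of datapoints [1, Theorem 2], and cyclic stochastic gradient descent (CSGD) in the plane converges to one datapoint [1, Theorem 4].

The two halves are proved separately in [1]. The first uses eight auxiliary statements. The second uses eleven more, and its main step is to show that the ratio of the two coordinates decreases over each epoch. This is done by checking a polynomial inequality on the diagonal and then differentiating along circles, both with the help of Mathematica. Two compactness arguments then identify the limit, without a rate.

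In this work we derive both halves from three short lemmas about steps along orthonormal vectors. There are three simplifications.

- We write the new squared norm as a convex combination of the old one and $1$, plus an explicit nonnegative remainder. This one identity gives the lower bound, the upper bound and the convergence of the norm.
- We compare the two steps of an epoch directly. This gives an explicit contraction factor for the ratio, which replaces the polynomial analysis and the compactness arguments.
- We treat GD as batch-size-one training on a single auxiliary datapoint, so it needs no invariant of its own.

Several ideas come from [1]: the multiplicative form of the updates, the common rescaling of the active coordinates under GD, the use of the coordinate ratio as a potential, and the plan of keeping the squared norm below roughly $1+\alpha/4$ for step-size $\alpha$. Smaller borrowings are marked where they occur. Everything we use is proved here.

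The journal version [2] of [1] adds an almost sure convergence theorem for randomly sampled mini-batches, a separate result that we do not address. It keeps the step-size restrictions of [1], outlines the same argument for GD, and still states the cyclic theorem only for two datapoints in the plane. Our detailed comparison is with the proofs in [1], not with the appendix of [2]. We know of no proof by other authors. Related recent work [4] studies the drift of SGD along a manifold of minima for untied linear autoencoders.

## 2. Main Results

### 2.1. Setting

Let $\boldsymbol a_0,\dots,\boldsymbol a_{m-1}\in\mathbb R^n$ be orthonormal datapoints and let $\phi(t)=\max(t,0)$. The autoencoder maps $\boldsymbol x$ to $\boldsymbol w\,\phi(\langle \boldsymbol w,\boldsymbol x\rangle)$. Its loss on a unit vector $\boldsymbol a$ is

$$\ell(\boldsymbol w;\boldsymbol a)=\tfrac12\|\boldsymbol a-\boldsymbol w\,\phi(\langle \boldsymbol w,\boldsymbol a\rangle)\|^2=\tfrac12-\tfrac12(2-\|\boldsymbol w\|^2)\,\phi(\langle \boldsymbol w,\boldsymbol a\rangle)^2 .$$

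This function is continuously differentiable, with

$$\nabla\ell(\boldsymbol w;\boldsymbol a)=\phi(\langle \boldsymbol w,\boldsymbol a\rangle)\big[\langle \boldsymbol w,\boldsymbol a\rangle\,\boldsymbol w-(2-\|\boldsymbol w\|^2)\,\boldsymbol a\big].\tag{1}$$

For a step-size $\alpha>0$ we consider two algorithms:

(GD) $\quad\boldsymbol w(t+1)=\boldsymbol w(t)-\frac{\alpha}{m}\sum_{i=0}^{m-1}\nabla\ell(\boldsymbol w(t);\boldsymbol a_i)$.

(CSGD) $\quad\boldsymbol w(t+1)=\boldsymbol w(t)-\alpha\nabla\ell(\boldsymbol w(t);\boldsymbol a_{t\bmod m})$.

We call the map $\boldsymbol w\mapsto \boldsymbol w'=\boldsymbol w-\eta\nabla\ell(\boldsymbol w;\boldsymbol a)$ a *step of size $\eta$ along $\boldsymbol a$*. Put $c=\langle \boldsymbol w,\boldsymbol a\rangle$ and $N=\|\boldsymbol w\|^2$. If $c\le0$, then $\boldsymbol w'=\boldsymbol w$ and the step is *idle*. Otherwise the step is *active*, and

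$$\boldsymbol w'=p\,\boldsymbol w+\eta s c\,\boldsymbol a,\qquad p:=1-\eta c^2,\quad s:=2-N.\tag{2}$$

An active step therefore multiplies the component along $\boldsymbol a$ by $p+\eta s$ and the orthogonal component by $p$.

A sequence converges *geometrically* if its distance to the limit is $O(\rho^t)$ for some $\rho<1$. The constants may depend on $\alpha$, $m$ and $\boldsymbol w(0)$.

### 2.2. The mechanism on a toy example

The following picture motivates the proof. Up to an overall rescaling, an active step multiplies its own coordinate by the *gain* $1+\eta s/p$ and leaves the others unchanged. Take $m=n=2$ with both coordinates positive. The larger coordinate has the smaller $p$. If $s$ were constant, that coordinate would receive the larger gain in every epoch and would take over.

The only obstacle is that the first step of the epoch may lower the norm, which raises $s$ for the second step. We will show that $N$ never exceeds $1$ by enough for this to reverse the comparison.

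### 2.3. Full Batch Gradient Descent

Let $S=\{i:\langle \boldsymbol w(0),\boldsymbol a_i\rangle>0\}$, and let $\Pi_S$ project orthogonally onto the span of $\{\boldsymbol a_i:i\in S\}$. The next theorem is proved in Appendix A.

**Theorem 1** *Suppose that $\|\boldsymbol w(0)\|<1$, $S\neq\emptyset$ and $0<\alpha\le m/4$. Then the GD iterates converge geometrically to*

$$\frac{\Pi_S(\boldsymbol w(0))}{\|\Pi_S(\boldsymbol w(0))\|}.$$

This contains [1, Theorem 2], which requires $\alpha\le m/5$ and nonzero initial coordinates.

### 2.4. Cyclic Stochastic Gradient Descent

The results for batch-size one are proved in Appendix B.

**Theorem 2** *Let $m=n=2$ and $0<\alpha\le1/4$. Suppose that*

1. $\langle \boldsymbol w(0),\boldsymbol a_0\rangle>0$ *and* $\langle \boldsymbol w(0),\boldsymbol a_0\rangle\ge\langle \boldsymbol w(0),\boldsymbol a_1\rangle$,
2. $\|\boldsymbol w(0)\|<1$.

*Then the CSGD iterates converge geometrically to $\boldsymbol a_0$.*

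This contains [1, Theorem 4] and adds a rate. A short further argument, which Theorems 1 and 2 do not need, handles any dimension when the initialization lies within $45^\circ$ of the first datapoint.

**Proposition 3** *Let $1\le m\le n$ and $0<\alpha\le1/4$. If $0<\|\boldsymbol w(0)\|<1$ and $\langle \boldsymbol w(0),\boldsymbol a_0\rangle\ge\|\boldsymbol w(0)\|/\sqrt2$, then the CSGD iterates converge geometrically to $\boldsymbol a_0$.*

## 3. Conclusion

Both convergence theorems of [1] follow from one recursion for the norm and a contraction estimate for the angle to the limit. For GD the contraction is immediate, and for CSGD it comes from comparing two consecutive steps. Proposition 3 proves the cyclic part of [1, Conjecture 6] on a cone of initializations. We do not settle it for general initializations.

## References

[1] Nikhil Ghosh, Spencer Frei, Wooseok Ha, and Bin Yu. Gradient dynamics of single-neuron autoencoders on orthogonal data. In *OPT 2022: Optimization for Machine Learning (NeurIPS Workshop)*, 2022.

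[2] Nikhil Ghosh, Spencer Frei, Wooseok Ha, and Bin Yu. The effect of SGD batch size on autoencoder learning: Sparsity, sharpness, and feature learning. *Journal of Machine Learning Research*, 26(49):1–61, 2025. arXiv:2308.03215.

[3] Nitish Shirish Keskar, Dheevatsa Mudigere, Jorge Nocedal, Mikhail Smelyanskiy, and Ping Tak Peter Tang. On large-batch training for deep learning: Generalization gap and sharp minima. *arXiv preprint arXiv:1609.04836*, 2016.

[4] Farhad Pashakhanloo and Jacob A. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. *arXiv preprint arXiv:2610.03640*, 2026.

## Appendix A. Proofs for Section 2.3

### A.1. Dynamics of the Norm

The three lemmas of this section serve both algorithms.

**Lemma 4** *For an active step, put $\kappa=4\eta c^2(p+\eta)$. Then $N'=\|\boldsymbol w'\|^2$ satisfies*

$$N'=(1-\kappa)N+\kappa+\eta^2c^2(N-c^2)N,\tag{3}$$

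$$N-N'\le4\eta c^2(N-1).\tag{4}$$

**Proof** Let $\delta=\eta c^2=1-p$. Taking squared norms in Eq. (2) gives

$$N'=p^2N+2\delta p(2-N)+\eta\delta(2-N)^2=\kappa+(p^2-2\delta p-4\eta\delta)N+\eta\delta N^2 .$$

Since $p^2+2\delta p=1-\delta^2$, the coefficient of $N$ equals $1-\kappa-\delta^2$. This is Eq. (3).

Eq. (4), which also appears in [1, Lemmas 24 and 25], follows from $N'\ge N-2\eta\langle \boldsymbol w,\nabla\ell\rangle$ and $\langle \boldsymbol w,\nabla\ell\rangle=2c^2(N-1)$. ■

Fix $0<\eta\le1/4$ and an orthonormal set $E$. A *run* is a sequence $\boldsymbol w(t)$ with $0<\|\boldsymbol w(0)\|<1$, in which each term comes from the previous one by a step of size $\eta$ along some member of $E$. Write $N_t=\|\boldsymbol w(t)\|^2$ and

$$R:=\frac1{1-\eta/4},\qquad\text{so that}\qquad R-1=\frac{\eta R}4\le\eta .$$

**Lemma 5** *In any run, $N_0\le N_t\le R$ and $\langle \boldsymbol w(t),\boldsymbol a\rangle\le1$ for all $t$ and all $\boldsymbol a\in E$. Every active step has $p,s\ge3/4$ and $4\eta c^2\le\kappa\le1$. In particular, no coordinate $\langle \boldsymbol w(t),\boldsymbol a\rangle$ changes sign.*

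**Proof** The bounds on the iterate hold at $t=0$. Assume that they hold before an active step. From $0<c\le1$ and $N\le1+\eta$ we get $p,s\ge3/4$. The other coordinates are multiplied by $p\in(0,1)$, so they stay at most $1$. As in [1, Lemma 22], the active coordinate becomes

$$c\,\big(1+\eta(2-N-c^2)\big)\le c\,\big(1+\tfrac12(1-c^2)\big)=1-\tfrac12(1-c)^2(2+c)\le1,$$

where we used $N\ge c^2$. Next, $p+\eta=1+\eta(1-c^2)$ lies in $[1,2-c^2]$, so

$$4\eta c^2\le\kappa\le c^2(2-c^2)\le1 .$$

Finally, $0\le N-c^2\le1+\eta-\eta c^2=p+\eta$. The last term of Eq. (3) therefore lies between $0$ and $\kappa\eta R/4=\kappa(R-1)$, and so

$$N_0\le(1-\kappa)N+\kappa\le N'\le(1-\kappa)N+\kappa R\le R.\qquad\blacksquare$$

The last lemma says that convergence in direction is enough. Given $\boldsymbol e\in E$, write

$$y_t=\langle \boldsymbol w(t),\boldsymbol e\rangle,\qquad z_t=\|\boldsymbol w(t)-y_t\boldsymbol e\|,\qquad\text{so that}\qquad N_t=y_t^2+z_t^2.$$

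**Lemma 6** *Consider a run with $y_0>0$ in which, for some $k$, any $k$ consecutive steps include one along $\boldsymbol e$. If $z_t/y_t\to0$ geometrically, then $\boldsymbol w(t)\to\boldsymbol e$ geometrically.*

**Proof** By Lemma 5, $0<y_t\le1$. Hence $z_t\to0$ geometrically, and $y_t^2=N_t-z_t^2\ge N_0/2$ for large $t$.

For a step along $\boldsymbol e$ we have $N-c^2=z_t^2$, and for any other step $c^2\le z_t^2$. In both cases the last term of Eq. (3) is at most $\eta^2R^2z_t^2\le z_t^2$. Setting $\kappa=0$ for idle steps, we obtain

$$|N_{t+1}-1|\le(1-\kappa)|N_t-1|+z_t^2 .$$

For large $t$, a step along $\boldsymbol e$ has $\kappa\ge4\eta y_t^2\ge2\eta N_0$, and thus

$$|N_{t+k}-1|\le(1-2\eta N_0)|N_t-1|+z_t^2+\dots+z_{t+k-1}^2 .$$

This is a contraction with a geometrically decaying error, so $N_t\to1$ geometrically. To finish, note that $0\le1-y_t\le1-y_t^2\le|N_t-1|+z_t^2$. ■

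### A.2. Proof of Theorem 1

Let $\boldsymbol e=\Pi_S(\boldsymbol w(0))/\|\Pi_S(\boldsymbol w(0))\|$ and $\boldsymbol v=\boldsymbol w(0)-\Pi_S(\boldsymbol w(0))$. Consider the run from $\boldsymbol w(0)$ with $E=\{\boldsymbol e\}$ and $\eta=\alpha/m$.

By Eq. (2) and Lemma 5, every iterate of this run has the form $\boldsymbol w=y\boldsymbol e+\lambda\boldsymbol v$ with $y,\lambda>0$. At such a point, $\langle \boldsymbol w,\boldsymbol a_i\rangle>0$ exactly when $i\in S$, and $\Pi_S(\boldsymbol w)=y\boldsymbol e$. Eq. (1) then gives

$$\sum_{i=0}^{m-1}\nabla\ell(\boldsymbol w;\boldsymbol a_i)=y^2\boldsymbol w-(2-\|\boldsymbol w\|^2)\,y\boldsymbol e=\nabla\ell(\boldsymbol w;\boldsymbol e).$$

So this run is the GD trajectory. Each step multiplies $z_t/y_t$ by $p/(p+\eta s)\le1/(1+3\eta/4)$, and Lemma 6 applies with $k=1$. ■

## Appendix B. Proofs for Section 2.4

CSGD is a run with $\eta=\alpha$ and $E=\{\boldsymbol a_0,\dots,\boldsymbol a_{m-1}\}$. We define $y_t$ and $z_t$ with $\boldsymbol e=\boldsymbol a_0$.

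### B.1. Proof of Theorem 2

If $\langle \boldsymbol w(0),\boldsymbol a_1\rangle\le0$, then by Lemma 5 every step along $\boldsymbol a_1$ is idle. As noted in [1], the remaining steps are GD on the dataset $\{\boldsymbol a_0\}$, so Theorem 1 applies. We may therefore assume that both coordinates are positive. Then every step is active and $z_t=\langle \boldsymbol w(t),\boldsymbol a_1\rangle$.

Let $t$ be even with $z_t\le y_t$, as is the case for $t=0$. Put $\delta=\alpha y_t^2$. The next two steps have parameters

$$p=1-\delta,\quad s=2-N_t\qquad\text{and}\qquad p'=1-\alpha p^2z_t^2,\quad s'=2-N_{t+1}.$$

By Eq. (2), $y_{t+2}=Ay_t$ and $z_{t+2}=Bz_t$, where

$$A=(p+\alpha s)\,p',\qquad B=p\,(p'+\alpha s').$$

The bound $N_t\le R$ is the same as $N_t-1\le\alpha N_t/4$. Since $N_t\le2y_t^2$, it gives $N_t-1\le\delta/2$. Together with Eq. (4) and $\alpha z_t^2\le\delta$, this yields

$$s\ge1-\frac\delta2,\qquad s'-s\le4\delta(N_t-1)\le2\delta^2,\qquad p'-p\ge\delta(1-p^2)=2\delta^2\Big(1-\frac\delta2\Big).$$

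Therefore

$$A-B=\alpha\big[s(p'-p)-p(s'-s)\big]\ge2\alpha\delta^2\Big[\Big(1-\frac\delta2\Big)^2-(1-\delta)\Big]=\frac{\alpha\delta^4}2 .$$

Since $0<A\le1+2\alpha\le2$ and $\delta\ge\alpha N_t/2\ge\alpha N_0/2$, we conclude that

$$\frac BA\le\rho:=1-\frac{\alpha^5N_0^4}{64}<1.\tag{5}$$

In particular $z_{t+2}\le y_{t+2}$, so by induction $z_{2j}/y_{2j}\le\rho^j$ for all $j$. A step along $\boldsymbol a_0$ lowers the ratio, so $z_{2j+1}/y_{2j+1}\le\rho^j$ as well. Lemma 6 with $k=2$ completes the proof. ■

### B.2. Proof of Proposition 3

Let $t$ be a multiple of $m$ with $z_t\le y_t$, as is the case for $t=0$. Define $p,s,p',s',A,B$ by the formulas of Appendix B.1. The derivation of Eq. (5) used only Lemma 5, the inequality $z_t\le y_t$ and the step along $\boldsymbol a_0$, so Eq. (5) still holds. That step has gain $1+\alpha s/p$. We claim that each later active step of the epoch has gain at most $1+\alpha s'/p'$.

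During the epoch, let $r$ be the squared norm of the component of $\boldsymbol w$ orthogonal to the datapoints already visited in that epoch, and set

$$Q=\frac{2-N}{1-\alpha r}.$$

After the first step, $Q=s'/p'$. An idle step does not increase $Q$. Now consider an active step with coordinate $c$.

- It lowers $r$ by at least $c^2$. As $0<1-\alpha r\le1$, the denominator is multiplied by at least $1+\alpha c^2$.
- By Eq. (4) and $N\le R\le16/15$, it raises $2-N$ by at most $4\alpha c^2(N-1)\le\alpha c^2(2-N)$. So the numerator is multiplied by at most $1+\alpha c^2$.

Hence $Q$ does not increase during the rest of the epoch. Before each active step $c^2\le r$, so its gain is at most $1+\alpha Q\le1+\alpha s'/p'$, as claimed.

Complete the data to an orthonormal basis. Up to a common positive factor, the epoch multiplies the coordinate along $\boldsymbol a_0$ by $1+\alpha s/p$, and every other coordinate by a number in $[1,\,1+\alpha s'/p']$. The same holds for any nonempty initial part of the epoch. Thus for $1\le j\le m$,

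$$\frac{z_{t+j}}{y_{t+j}}\le\frac{1+\alpha s'/p'}{1+\alpha s/p}\cdot\frac{z_t}{y_t}=\frac BA\cdot\frac{z_t}{y_t}\le\rho\,\frac{z_t}{y_t}.$$

Induction over epochs and Lemma 6 with $k=m$ complete the proof. ■
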